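# Cutoff at Half the Coverage Time for Dead Leaves with Symmetric Convex Grains

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dead leaves tessellation is the equilibrium of a Markov chain which drops random leaves on top of one another and records the visible boundaries. Kendall and Thönnes obtained perfect samples by simulating backwards in time until the window is covered. For bounded leaves in a cube of volume $n$ in dimension $d\ge2$, with each point covered at unit rate, this takes time $(1+o(1))\log n$. We ask how much of this time can be saved by stopping the chain early, starting from the empty picture and allowing an error which vanishes in total variation. Asymptotically, no stopping rule saves more than half. For centrally symmetric convex leaves with inradius bounded below, half can be saved. For suitable perforated leaves the possible saving is an arbitrarily small fraction. For equal balls the mixing time is $\frac12\log n+\Theta\big((\log n)^{(d+1)/(d+3)}\big)$, so for discs the correction has order $(\log n)^{3/5}$.

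Keywords: COUPLING FROM THE PAST, COVERAGE TIME, CUTOFF, DEAD LEAVES MODEL, MIXING TIME, PERFECT SIMULATION, STOCHASTIC GEOMETRY

## 1 Introduction

Our aim is to find out for how long the dead leaves model needs to be simulated.

Coupling from the Past (CFTP), due to Propp and Wilson [1], runs a Markov chain until its initial state can no longer affect the output. This may be longer than the chain needs to come close to equilibrium in distribution. The difference between the two times measures what could be gained by giving up exactness.

Kendall and Thönnes [2] illustrated CFTP using the dead leaves model of Matheron [3]. Their forward algorithm drops leaves on a window and records the visible boundaries, with no rule for when to stop. Their backward algorithm, which uses a time reversal also considered by Jeulin [4], places each new leaf underneath the others. It delivers a perfect sample once the window is covered. They observe that stopping the forward algorithm at a fixed time may leave part of the window uncovered. We show that for symmetric convex leaves this becomes undetectable in a large window after half the coverage time, when the expected uncovered volume is still roughly the square root of the volume of the window.

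As far as we know, the only previous upper bound on the mixing time of this chain is the coverage time, which was studied in detail by Janson [5]. The closest work on its dynamics is that of Penrose [6], who proves that quantities such as total boundary length fluctuate in equilibrium like an Ornstein–Uhlenbeck process. This suggests the time $\frac12\log n$, but does not control the law of the whole picture. A factor of two between coupling and mixing is familiar for lattice systems: see Aldous [7] for the hypercube and Lubetzky and Sly [8] for the high-temperature Ising model. Miller and Peres [9] find the same factor for the uncovered set of a random walk. From [8, 9] we borrow the strategy of conditioning on part of the dynamics and applying a second moment bound to what remains. The new difficulties are geometric. They can remove the factor of two almost entirely, and for balls they produce a correction which is a fractional power of $\log n$.

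The second section describes the algorithms, gives a simple example and states the results. The third section proves the lower bounds and the fourth proves the upper bounds. The last section lists some remaining problems.

## 2 Simulation of Dead Leaves

### 2.1 Forwards and backwards

Throughout, $d\ge2$, $B$ is the open unit ball of $\mathbb R^d$, and $\sigma$ is the uniform probability measure on the unit sphere. We write $|\cdot|$ for volume and for Euclidean length, and $\oplus$ for Minkowski addition. Positive constants $c,C$ may change from line to line, but never depend on the window, the time or the set being covered.

The *grain* $\Xi'$ is a random non-empty open subset of $B$ whose boundary has volume zero. Germs $(x_i,t_i)$ form a Poisson process on $\mathbb R^d\times(0,\infty)$ of intensity $1/\mathbb E|\Xi'|$. The *leaves* are $\Xi_i=x_i+\Xi_i'$, where the $\Xi_i'$ are independent copies of $\Xi'$. Let $\mu$ be the intensity measure of leaves per unit time, and put
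$$q(U)=\mu\{\Xi:\Xi\cap U\ne\emptyset\}.$$
Thus $q(U)=1$ if $U$ is a single point.

The window is $W=[0,n^{1/d}]^d$. To avoid edge effects we allow germs outside it. The mean number of leaves meeting $W$ by time $t$ is $tq(W)$, so time measures the work done.

The *forward algorithm* starts with the empty picture $\Phi_0=\emptyset$ and sets
$$\Phi_{t_i}=(\partial\Xi_i\cap W)\cup(\Phi_{t_i-}\setminus\Xi_i).$$
As in [2], the picture consists of boundaries only, and does not distinguish bare ground from the interior of a leaf.

The *backward algorithm* reads $t_i$ as depth. For a compact set $U$ define the uncovered set, the picture and the coverage time by
$$U_t=U\setminus\bigcup_{t_i\le t}\Xi_i,\qquad \Psi_t(U)=\bigcup_{t_i\le t}(\partial\Xi_i\cap U_{t_i-}),\qquad T(U)=\inf\{t:U_t=\emptyset\}.$$
The picture $\Psi_t(U)$ increases with $t$ and is constant from time $T(U)$ onwards. The perfect sample is $\Psi_\infty(W)$, whose law $\pi_n$ is the equilibrium distribution of $\Phi$. Reversing time in $[0,t]$ shows that $\Phi_t$ has the law of $\Psi_t(W)$. Let $\Delta_n(t)$ be the total variation distance between this law and $\pi_n$.

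We have $T(W)/\log n\to1$ in probability. Indeed $W$ contains $cn$ points at mutual distances greater than 2, and these are covered independently at unit rate. On the other hand $W$ can be divided into $Cn$ small cubes, each of which is contained in a single leaf at a rate as close to 1 as we please.

### 2.2 A pixel example

Suppose that $n$ pixels are initially white, and that each is recoloured black or white by a fair coin at unit rate. CFTP waits until every pixel has been recoloured, which takes time about $\log n$. However at time $t$ only about $ne^{-t}$ pixels are untouched. They are hidden by fluctuations of order $\sqrt n$ once $t-\frac12\log n$ is large [7].

This reasoning uses two facts: an untouched pixel looks like a recoloured one, and a pixel carries no evidence of its age. Neither is clear for dead leaves. An uncovered region may have a shape which is impossible for a visible part of a leaf. Moreover a region which stays uncovered for a long time collects many boundaries around its edge, and these reveal its age.

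### 2.3 When can the algorithm stop?

**Definition 2.1** A sequence of times $t_n$ is *sufficient* if $\Delta_n(t_n)\to0$. It is *premature* if there are sets $\mathcal A_n$ of pictures such that
$$\pi_n(\mathcal A_n)\to1,\qquad \mathbb P[\Phi_s\in\mathcal A_n\text{ for some }s\le t_n]\to0 .$$

If $t_n$ is premature then $\Delta_n(t_n)\to1$. More generally, let $\tau_n$ be any random time, even one which depends on the future. Then the law of $\Phi_{\tau_n}$ is at distance at least $\mathbb P[\tau_n\le t_n]-o(1)$ from $\pi_n$.

We call the grain *symmetric convex* if, for some constant $r_0>0$, it is almost surely a convex set with $\Xi'=-\Xi'$ and $r_0B\subseteq\Xi'\subseteq B$. Its shape, size and orientation may otherwise have any distribution.

**Theorem 2.2**

*(a) For every grain as in Section 2.1 and every $0<a<\frac12$, the times $a\log n$ are premature.*

*(b) For every symmetric convex grain and every $a>\frac12$, the times $a\log n$ are sufficient.*

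*(c) For every $0<a<1$ there is a deterministic connected grain for which the times $a\log n$ are premature.*

**Theorem 2.3** *Let $\Xi'=B$ and $\kappa=(d+1)/(d+3)$. There are constants $0<c<C$, depending only on $d$, such that*
$$\tfrac12\log n+c(\log n)^\kappa\ \text{ is premature},\qquad \tfrac12\log n+C(\log n)^\kappa\ \text{ is sufficient}.$$

## 3 Stopping Too Early

### 3.1 A test for equilibrium

How can we recognise a picture which has been stopped too early? We count small regions which contain many boundaries.

Let $Q$ be an open ball of radius at most 1. Consider a property of pictures which depends only on their intersection with $Q$ and is preserved when the picture is enlarged. Let $p_t$ be the probability that $\Psi_t(\overline Q)$ has this property, and let $p=p_\infty$. Both $Q$ and the property may depend on $n$.

**Lemma 3.1** *Suppose that for all large $n$ the time $t=t_n\le\log n$ satisfies $p_t\le(1-R)p$, where $R=R_n\in(0,1]$ and $npR^2\ge(\log n)^2$. Then $t_n$ is premature.*

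**Proof:** Place $k\ge cn$ translates of $Q$ in $W$ at mutual distances greater than 2, so that no leaf meets two of them. Let $Z$ count the translates in which the property holds. Under $\pi_n$ it is Binomial$(k,p)$. For $s\le t$ the variable $Z(\Phi_s)$ is Binomial$(k,p_s)$, with $p_s\le(1-R)p$.

Set $z=kp(1-R/2)$ and $\mathcal A_n=\{Z>z\}$. For large $n$ we have $kpR\ge4$, and Bernstein's inequality bounds both $\pi_n(Z\le z)$ and $\mathbb P[Z(\Phi_s)>z-1]$ by $2\exp(-kpR^2/40)$.

Now $Z(\Phi_0)=0$. Leaves meeting $W$ arrive at rate at most $Cn$, and each changes $Z$ by at most one. Hence the expected number of entries into $\mathcal A_n$ by time $t$ is at most
$$Cn\int_0^t\mathbb P[Z(\Phi_s)>z-1]\,ds\le Cnt\exp(-c(\log n)^2)\to0.\qquad\square$$

**Proof of Theorem 2.2(a):** Use the property that the picture meets $Q$. The first leaf to meet $Q$ either contains $Q$ or has a boundary point in $Q$, and this decides the property for ever in the backward algorithm. Therefore
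$$p_t=(1-e^{-q(Q)t})\,p. \tag{1}$$
Also $p>0$, because for each grain the translations which bring its boundary into $Q$ form a non-empty open set.

As the radius of $Q$ decreases to zero, $q(Q)$ tends to $\mathbb E|\overline{\Xi'}|/\mathbb E|\Xi'|=1$. Fix $Q$ with $2aq(Q)<1$. At $t=a\log n$ we may take $R=n^{-aq(Q)}$, and Lemma 3.1 applies. $\square$

### 3.2 Perforated leaves

**Proof of Theorem 2.2(c):** For small $r>0$, form $\Xi'$ by removing from $B$ the closed balls of radius $r^2$ centred at the points of $r\mathbb Z^d\cap(1-r)B$. This grain is connected. Let $Q$ have radius $(1+\sqrt d)r$. Any translate of $Q$ inside $B$ contains the centre of a perforation, so no leaf contains $Q$. Thus (1) holds with $p=1$.

As $r\to0$ we have $|\Xi'|\to|B|$ and hence $q(Q)\to1$. Fix $r$ with $aq(Q)<1$. In the notation of Lemma 3.1 take $\mathcal A_n=\{Z=k\}$, so that $\pi_n(\mathcal A_n)=1$. For $s\le a\log n$,
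$$\mathbb P[Z(\Phi_s)\ge k-1]\le k\big(1-n^{-aq(Q)}\big)^{k-1}\le Cn\exp\big(-cn^{1-aq(Q)}\big).$$
Counting entries into $\mathcal A_n$ as before completes the proof. $\square$

### 3.3 Layers of balls

For balls we improve on (1) by looking for small regions in which many different leaves are visible.

**Proof of the first assertion of Theorem 2.3:** The spherical cap $\{\theta:\langle\theta,\theta'\rangle>1-1/L\}$ has $\sigma$-measure at most $CL^{-(d-1)/2}$. Choose $c_0>0$ so that, for every integer $L\ge1$, any $J=\lfloor c_0L^{(d-1)/2}\rfloor$ such caps have total measure at most $\frac12$. Put $m=LJ$. Given a large $t$, let $L$ be the largest integer with
$$4e^{4d+1}Lm\le t. \tag{2}$$
Then $L$ has order $t^{2/(d+3)}$ and $m$ has order $t^\kappa$.

Let $\varepsilon=m/t$ and $Q=\varepsilon B$, so that $q(Q)=(1+\varepsilon)^d\le1+2d\varepsilon\le2$. Use the property that the picture contains, within $Q$, non-empty relatively open pieces of at least $m$ different unit spheres.

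We first bound $p$ from below. Set $r_i=\varepsilon(1-i/(2L))$ for $0\le i\le L$. Divide the first $m$ leaves which meet $Q$ into $L$ consecutive layers of $J$ leaves. Require each leaf in layer $i$ to have centre $(1+\rho)\theta$, where $|\theta|=1$ and

- $r_i<\rho<r_{i-1}$;
- $\langle\theta,\theta'\rangle\le1-1/L$ for the direction $\theta'$ of every earlier leaf in the same layer.

The boundary point $\rho\theta$ of such a leaf lies in $Q$. It is nearer to the origin than the closure of any leaf in an earlier layer. An earlier leaf in the same layer has its closure in the half-space $\{v:\langle v,\theta'\rangle>r_i\}$, whereas
$$\langle\rho\theta,\theta'\rangle\le r_{i-1}(1-1/L)\le r_i .$$
So each of the $m$ leaves has a visible piece of boundary around $\rho\theta$.

Whatever the earlier choices, the permitted leaves have $\mu$-measure at least $\frac12\big((1+r_{i-1})^d-(1+r_i)^d\big)\ge\varepsilon/(2L)$. Since $q(Q)\le2$,
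$$p\ge\Big(\frac{\varepsilon}{4L}\Big)^m .$$

Whether $\Psi_\infty$ has the property is determined by the ordered sequence of leaves meeting $Q$, which is independent of their arrival times. For $\Psi_t$ to have it, at least $m$ of these leaves must in addition arrive by time $t$. Hence $p_t\le(1-R)p$, where
$$R=\mathbb P[\text{Poisson}(q(Q)t)=m-1]\ge e^{-t-2dm}(t/m)^{m-1}.$$
Using (2),
$$pR^2\ge e^{-2t}\Big(\frac mt\Big)^2\Big(\frac{t}{4e^{4d}Lm}\Big)^m\ge t^{-2}e^{-2t+m}.$$
As $m$ has order $t^\kappa$, Lemma 3.1 applies at $t=\frac12\log n+c(\log n)^\kappa$ if $c$ is small enough. $\square$

## 4 Stopping Before Coverage

In this section the grain is symmetric convex. For $0<\delta<\frac12$ the *$\delta$-grid* is a lattice tiling of $\mathbb R^d$ by closed cubes of diameter $\delta r_0$, where we take $r_0=1$ for balls. Let $N(U)$ be the number of these cubes which meet $U$. Since each possible grain $K$ contains $r_0B$,
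$$\text{if }x+(1-\delta)K\text{ meets a cube of the grid, then }x+K\text{ contains that cube.} \tag{3}$$

### 4.1 Requirements for early stopping

Call a non-empty compact set $V$ *$\gamma$-coverable* if $\mu\{\Xi:\Xi\supseteq V\}\ge\gamma\,q(V)$. The next leaf to meet such a set has probability at least $\gamma$ of covering it without adding any boundary to the picture.

Fix a grid and a number $\Lambda\ge1$. For a given time $t$ we seek $\gamma\in(0,1]$ and $\varepsilon>0$ such that the following hold for every non-empty compact $U$. They replace the two facts used in the pixel example.

1. What remains uncovered can usually be covered invisibly:
$$\mathbb P[U_t\text{ is non-empty and not }\gamma\text{-coverable}]\le\Lambda^{N(U)}\varepsilon .$$

2. The finished picture says little about its age:
$$\mathbb E\Big[\mathbb P[T(U)>t\mid\Psi_\infty(U)]^2\Big]\le\Lambda^{N(U)}\varepsilon .$$

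**Lemma 4.1** *If both requirements hold then $\Delta_n(s+t)\le C\gamma^{-1}\sqrt{n\varepsilon}$ for $n\ge1$. Here $s$ and $C$ depend only on $d$, $r_0$, $\delta$ and $\Lambda$.*

**Proof:** We use the Hellinger distance, defined by $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Total variation distance is at most $H$, and $H^2$ is subadditive over product measures.

First consider one compact set $U$, which we drop from the notation. Let $E$ be the event in the first requirement, and define measures on pictures by
$$\nu_0=\mathbb P[\Psi_\infty\in\cdot\,,\,T\le t],\quad \nu_1=\mathbb P[\Psi_t\in\cdot\,,\,T>t,\,E^c],\quad \nu_2=\mathbb P[\Psi_\infty\in\cdot\,,\,T>t].$$
The law of $\Psi_\infty$ is $\nu_0+\nu_2$. The law of $\Psi_t$ is $\nu_0+\nu_1$ plus a measure of mass $\mathbb P[E]$.

On $\{T>t\}\cap E^c$, the conditional probability that $\Psi_\infty=\Psi_t$, given the leaves up to time $t$, is at least $\gamma$. Hence $\gamma\nu_1\le\nu_2$, and so $|\nu_1-\nu_2|\le\nu_2/\gamma$. Identifying the measures with their densities, the squared Hellinger distance between the two laws is at most
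$$2\,\mathbb P[E]+2\int\frac{(\nu_1-\nu_2)^2}{\nu_0+\nu_2}\le2\,\mathbb P[E]+\frac2{\gamma^2}\int\frac{\nu_2^2}{\nu_0+\nu_2}\le\frac{4\Lambda^{N(U)}\varepsilon}{\gamma^2}. \tag{4}$$
The last integral is exactly the expectation in the second requirement.

Now condition on the leaves up to time $s$. Call two cubes adjacent if their distance is at most 2, and divide the cubes meeting the uncovered set $W_s$ into connected clusters. Let $V_j$ be the part of $W_s$ in the $j$th cluster, so that $N(V_j)$ is the size of that cluster. No leaf has closure meeting two of the $V_j$. The later leaves therefore produce conditionally independent pictures in these sets, and $\Psi_{s+t}(W)$ and $\Psi_\infty(W)$ are obtained by adding those pictures to $\Psi_s(W)$. Subadditivity, (4) and Jensen's inequality give
$$\Delta_n(s+t)^2\le4\gamma^{-2}\varepsilon\;\mathbb E\sum_j\Lambda^{N(V_j)} .$$

Suppose that each cube has fewer than $k_0$ neighbours. At most $k_0^{2k}$ connected sets of $k$ cubes contain a given cube, and each includes at least $k/k_0$ pairwise non-adjacent cubes. By (3) a cube meets $W_s$ with probability at most $\exp(-(1-\delta)^ds)$. These events are independent for pairwise non-adjacent cubes. Consequently
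$$\mathbb E\sum_j\Lambda^{N(V_j)}\le Cn\sum_{k\ge1}\Big(k_0^2\Lambda\,e^{-(1-\delta)^ds/k_0}\Big)^k .$$
Choose $s$ so that the expression in brackets is at most $\frac12$. $\square$

We will satisfy the requirements with $\varepsilon$ close to $e^{-2t}$, although $U_t$ is non-empty with probability at least $e^{-t}$.

### 4.2 Properties of parallel sets

The first part of the next lemma is a form of Kneser's inequality [10]. The second part supplies the rate 2 for the first requirement. Its proof uses the minimax argument familiar from the theory of rendezvous values [11].

**Lemma 4.2** *Let $K=-K$ be a non-empty bounded open convex set.*

*(i) If $U$ is compact and $0<r\le1$ then $|U\oplus rK|\ge r^d|U\oplus K|$.*

*(ii) If a finite set $F$ lies in no translate of $K$ then $|F\oplus K|\ge2|K|$.*

**Proof:** Let $\|\cdot\|$ be the norm with open unit ball $K$.

(i) By approximation from within we may take $U$ finite. Order its points, and assign each $y\in U\oplus K$ to the first of its nearest points $z\in U$ in this norm. By the triangle inequality $z+r(y-z)$ is assigned to the same point. Thus $y\mapsto z+r(y-z)$ is an injection into $U\oplus rK$ which multiplies volume by $r^d$.

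(ii) Write $F=\{z_1,\dots,z_k\}$. We may suppose that all $\|z_i-z_j\|<2$, as otherwise two of the sets $z_i+K$ are disjoint. A chord of $K$ has norm-length $l\le2$, so $(l-\|v\|)_+\le l(1-\|v\|/2)$ when $\|v\|\le2$. Integrating over chords parallel to $v$ gives
$$|K\cap(v+K)|\le(1-\|v\|/2)\,|K| . \tag{5}$$

For any probability vector $(\alpha_j)$, some $z_i$ is at distance at least 1 from $\sum_j\alpha_jz_j$. For this $i$ we have $\sum_j\alpha_j\|z_i-z_j\|\ge1$. By the minimax theorem for matrix games there is therefore a probability vector $(\lambda_i)$ with $\sum_i\lambda_i\|z_i-z_j\|\ge1$ for every $j$.

The function $\psi=\sum_i\lambda_i\mathbf 1_{z_i+K}$ vanishes outside $F\oplus K$ and has integral $|K|$. By (5),
$$\int\psi^2\le|K|\sum_{i,j}\lambda_i\lambda_j\big(1-\|z_i-z_j\|/2\big)\le|K|/2 .$$
The result follows from the Cauchy–Schwarz inequality. $\square$

We say that a leaf *cuts* $U$ if it meets $U$ without containing it. For balls we need to know that few cuts leave $q(U)$ almost unchanged. The estimate is an analogue of the bound on the wet part of a convex body due to Bárány and Larman [12], and has the same exponent. Here $U$ need be neither convex nor connected.

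**Lemma 4.3** *Let $\Xi'=B$ and $\zeta=2/(d+1)$. If $U$ is compact with diameter $D\le\frac12$, then for every $\eta>0$*
$$\mu\{\Xi:\ \Xi\text{ cuts }U,\ q(U)-q(U\setminus\Xi)\le\eta\}\le CD^{1-\zeta}\eta^\zeta .$$

**Proof:** Assume that $0\in U$. The centre of a cutting leaf has distance between $1-D$ and $1+D$ from the origin. All cutting leaves together thus have measure at most $CD$, and we may suppose that $\eta<D$.

We begin by describing $U\oplus B$ through a convex function. For $z\in U$ define a Hilbert norm by
$$|v|_z^2=(1-|z|^2)|v|^2+\langle z,v\rangle^2 .$$
The ball $z+B$ contains the origin and has radial function $\langle z,\theta\rangle+|\theta|_z\ge\frac12$. Set
$$f_z(v)=\langle z,v\rangle+|v|_z-(1-D^2)|v| .$$
The second derivative of $|\cdot|_z$ at $v\ne0$ in direction $w$ is $\min_s|w-sv|_z^2/|v|_z$, and likewise for $|\cdot|$. Since $(1-D^2)|v|^2\le|v|_z^2\le|v|^2$, the function $f_z$ is convex along lines avoiding the origin, and so everywhere by continuity.

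Hence $f=\max_{z\in U}f_z$ is convex and positively homogeneous, with $f(v)\le2D|v|$. The set $U\oplus B$ is star-shaped with radial function $\rho=f+1-D^2$, and $q(U)=\int\rho^d\,d\sigma$.

Write the centre of a cutting leaf $\Xi$ as $(\rho(\theta)-h)\theta$, with $|\theta|=1$ and $h>0$. In these coordinates $\mu$ is at most $C\,dh\,d\sigma$. Put $g=\max_{z\in U\setminus\Xi}f_z$. For $z\in U\setminus\Xi$ the centre lies outside $z+B$, so
$$g\le f,\qquad g(\theta)\le f(\theta)-h .$$
Because both radial functions are at least $\frac12$,
$$q(U)-q(U\setminus\Xi)\ge c\int(f-g)\,d\sigma . \tag{6}$$

Next we show that in most directions the gap between $f$ and $g$ extends to a neighbourhood of $\theta$. For $0<\ell\le1$ let $w$ be uniform in $\ell B$, and define
$$e_\ell(\theta)=\mathbb Ef(\theta+w)-f(\theta)\ge0 .$$
By homogeneity and rotational invariance,
$$\int e_\ell\,d\sigma=(\mathbb E|\theta+w|-1)\int f\,d\sigma\le D\ell^2, \tag{7}$$
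since $1\le\mathbb E|\theta+w|\le\sqrt{1+\ell^2}$.

Suppose that $e_\ell(\theta)\le h/2$. Convexity gives $\mathbb Ef(\theta+w/2)\ge f(\theta)$, while
$$\mathbb Eg(\theta+w/2)\le\tfrac12g(\theta)+\tfrac12\mathbb Ef(\theta+w)\le f(\theta)-h/4 .$$
So the integral of $f-g$ over $\theta+\frac\ell2B$ is at least $ch\ell^d$. This ball lies in the shell $\{v:\big||v|-1\big|\le\ell/2\}$, over which the integral is at most $C\ell\int(f-g)\,d\sigma$. By (6) there is thus a constant $c_1>0$ such that
$$e_\ell(\theta)\le h/2\quad\Longrightarrow\quad q(U)-q(U\setminus\Xi)>c_1h\ell^{d-1}. \tag{8}$$

Finally put $h_0=D^{1-\zeta}\eta^\zeta/c_1$, and for $h\ge h_0$ put $\ell(h)=(\eta/(c_1h))^{1/(d-1)}\le1$. By (8), a cut with $h\ge h_0$ which lowers $q$ by at most $\eta$ must have $e_{\ell(h)}(\theta)>h/2$. By (7) such directions have measure at most $2D\ell(h)^2/h$. The required measure is therefore at most
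$$Ch_0+CD\int_{h_0}^\infty\ell(h)^2\,\frac{dh}h\le Ch_0+CD\,\ell(h_0)^2 .$$
Since $\ell(h_0)^2=(\eta/D)^\zeta$, the lemma follows. $\square$

### 4.3 Proofs of the requirements

**Lemma 4.4** *The probability in the first requirement is at most*

*(a) $2^{N(U)}\exp\big(-2(1-(2d+1)\delta)t\big)$, for a symmetric convex grain and $\gamma=\delta^{d+1}(r_0/2)^d$;*

*(b) $C\,2^{N(U)}t^{d(d+1)}e^{-2t}$, for $\Xi'=B$, any fixed grid, $t\ge4$ and $\gamma=2^{-d}t^{-d-1}$.*

**Proof:** (a) Say that a finite set $F$ *fits* a grain $K$ if it lies in a translate of $(1-2\delta)K$, and put
$$\beta(F)=\mathbb E\big[\,|\Xi'|\,;\ F\text{ fits }\Xi'\,\big]\big/\,\mathbb E|\Xi'| .$$
Suppose $U_t\neq\emptyset$, and let $F$ consist of the centres of the cubes which meet $U_t$.

If $F$ fits $K$ then $U_t$ lies in a translate of $(1-\delta)K$. The germs $x$ with $x+K\supseteq U_t$ then fill a volume of at least $\delta^d|K|$. So if $\beta(F)\ge\delta$, the leaves containing $U_t$ have measure at least $\delta^{d+1}$. In that case $U_t$ also lies in a unit ball, whence $q(U_t)\le(2/r_0)^d$ and $U_t$ is $\gamma$-coverable.

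It remains to bound the probability that $F$ equals a given set $F_0$ with $\beta(F_0)<\delta$. By Lemma 4.2(ii), leaves $x+K$ for which $x+(1-2\delta)K$ meets $F_0$ arrive at rate at least
$$2(1-2\delta)^d(1-\delta)\ge2(1-(2d+1)\delta).$$
If $F=F_0$ then by (3) none of them has arrived by time $t$. There are at most $2^{N(U)}$ choices of $F_0$, which proves (a).

(b) Apply the same argument on the $(1/t)$-grid, at most $Ct^dN(U)$ of whose cubes meet $U$. If $F$ does not fit $B$, then by Helly's theorem some subset of at most $d+1$ points does not fit $B$. Summing over these subsets only gives the bound $(Ct^dN(U))^{d+1}e^{-2t+4d+2}$, which implies (b). $\square$

For the second requirement, call a leaf *effective* if it meets the part of $U$ which is uncovered when it arrives. The effective leaves produce a Markov chain
$$U=U^{(0)}\supset U^{(1)}\supset\dots\supset U^{(M)}=\emptyset,$$
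where $M$ is almost surely finite. From a non-empty state $V$ the chain moves to $V'=V\setminus\Xi$, with $\Xi$ drawn from $\mu$ conditioned to meet $V$. For $0<u\le1$ define
$$\omega(V)=\Big(\frac{q(V)}{q(V)-1+u}\Big)^2,\qquad S_u(U)=\mathbb E\prod_{j<M}\omega(U^{(j)}).$$

**Lemma 4.5** *The expectation in the second requirement is at most $e^{-2(1-u)t}S_u(U)$.*

**Proof:** Lemma 4.2(i) gives $|V\oplus\overline K|\le|V\oplus r^{-1}K|\le r^{-d}|V\oplus K|$ for all $r<1$. So the leaves which touch a compact set $V$ without meeting it have measure zero. It follows that $\Psi_\infty(U)$ is almost surely a function of the sequence of effective leaves.

By Jensen's inequality, conditioning on this sequence instead of on $\Psi_\infty(U)$ can only increase the expectation. Given the sequence, $T(U)$ is a sum of independent Exponential variables of rates $q(U^{(j)})\ge1$. Markov's inequality for $e^{(1-u)T(U)}$ bounds the conditional probability of $\{T(U)>t\}$ by $e^{-(1-u)t}\prod_{j<M}\omega(U^{(j)})^{1/2}$. Now square and take expectations. $\square$

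**Lemma 4.6** *Let $0<u\le1$.*

*(a) For a symmetric convex grain, if $d\delta+1/\Lambda\le u^2$ then $S_u(U)\le\Lambda^{N(U)}$.*

*(b) For $\Xi'=B$ and $\delta=1/(50d)$ we have $S_u(U)\le50^{N(U)}\exp\big(Cu^{-(d+1)/2}\big)$, where $C$ depends only on $d$.*

**Proof:** It is enough to find a function $G\ge1$ on compact sets such that
$$\omega(V)\,\mathbb E\,G(V')\le G(V)\qquad\text{for all }V\ne\emptyset . \tag{9}$$
For then $G(U^{(j)})\prod_{i<j}\omega(U^{(i)})$, stopped at $M$, is a non-negative supermartingale, and Fatou's lemma gives $S_u(U)\le G(U)$.

By (3) and Lemma 4.2(i), we have $N(V')\le N(V)-1$ with probability at least $(1-\delta)^d\ge1-d\delta$. Hence
$$\mathbb E\,\Lambda^{N(V')-N(V)}\le d\delta+1/\Lambda . \tag{10}$$
As $\omega\le u^{-2}$, part (a) follows with $G=\Lambda^N$.

For (b) write $x=q(V)-1$ and $C_1=(3/2)^{2d}$. With a constant $b$ to be chosen, define the increasing concave function
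$$\varphi(x)=b\int_0^x(y+u)^{-(d+3)/2}\,dy\le b\,u^{-(d+1)/2}.$$
Set $G(\emptyset)=1$, and otherwise
$$G(V)=2C_1u^{-2}\,50^{N(V)}e^{\varphi(x)} .$$
This is bounded as claimed in (b), so it remains to check (9). Let $D$ be the diameter of $V$. By (5), $x\ge\min(D,2)/2$.

If $D>\frac12$ then $x\ge\frac14$ and $\omega(V)\le25$. Since $G(V')/G(V)\le50^{N(V')-N(V)}$, inequality (9) follows from (10).

If $D\le\frac12$ then $D\le2x$ and $\omega(V)\le C_1(x+u)^{-2}$. Leaves containing $V$ contribute at most $u^2/(2C_1)$ to $\mathbb E\,G(V')/G(V)$. For a cutting leaf, concavity gives
$$G(V')/G(V)\le\exp\big(-\xi\,(q(V)-q(V'))\big),\qquad\text{where }\xi=\varphi'(x).$$
By Lemma 4.3, and because $q(V)\ge1$, cutting leaves contribute at most
$$\int_0^\infty\xi e^{-\xi\eta}\,CD^{1-\zeta}\eta^\zeta\,d\eta\le C_2(x+u)^{1-\zeta}\xi^{-\zeta}=C_2b^{-\zeta}(x+u)^2 .$$
Here $C_2$ depends only on $d$, and we have used $\zeta(d+3)/2=1+\zeta$. Altogether
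$$\omega(V)\,\mathbb E\,G(V')/G(V)\le\tfrac12+C_1C_2b^{-\zeta},$$
so (9) holds with $b=(2C_1C_2)^{1/\zeta}$. $\square$

**Proof of Theorem 2.2(b):** Choose $u\in(0,1)$ with $2a(1-u)>1$. Take $\delta=u^2/(2d+1)$ and $\Lambda=2/u^2$. By Lemmas 4.4(a), 4.5 and 4.6(a), both requirements hold with $\varepsilon=e^{-2(1-u)t}$ and with $\gamma$ independent of $t$. Lemma 4.1 gives
$$\Delta_n(a\log n)\le Cn^{1/2-a(1-u)}\to0.\qquad\square$$

**Proof of the second assertion of Theorem 2.3:** Take $\delta=1/(50d)$ and $\Lambda=50$. For $t\ge4$ choose $u=t^{-2/(d+3)}$, so that
$$ut=u^{-(d+1)/2}=t^\kappa .$$
By Lemmas 4.4(b), 4.5 and 4.6(b), both requirements hold with $\varepsilon=\exp(-2t+Ct^\kappa)$ and $\gamma=2^{-d}t^{-d-1}$. The number $s$ in Lemma 4.1 does not depend on $t$. Hence for all large $t$
$$\Delta_n(t)\le\sqrt n\,\exp(-t+C_3t^\kappa),$$
where $C_3$ depends only on $d$. This tends to zero at $t=\frac12\log n+C(\log n)^\kappa$ whenever $C>C_3$. $\square$

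## 5 Conclusions

We have compared the forward dead leaves algorithm, started from the empty picture in a large cube, with the perfect algorithm of [2]. For bounded leaves, asymptotically no stopping rule gains more than a factor of two. Symmetric convex grains attain this factor, while perforated grains can bring it arbitrarily close to one. For equal balls, the layers of boundaries around an old hole delay equilibrium by a further time of exact order $(\log n)^{(d+1)/(d+3)}$. These lower bounds concern stopping rules for this chain, and do not apply to algorithms which generate their leaves in a different way.

Several problems remain. We have not identified a limiting constant for the second-order term in Theorem 2.3, nor the true width of the cutoff window. The exponent comes from counting spherical caps, so it may well be different for polygonal leaves of fixed orientation. Finally, we do not know whether Theorem 2.2(b) holds for convex grains without central symmetry. The obstacle in our proof is Lemma 4.2(ii): must translates of an open convex set which have no common point always cover at least twice its volume?
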